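\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\usepackage{amsmath, amssymb, amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rgeq}{\R_{\geq 0}}
\newcommand{\Ke}{\mathcal{K}^{e}_{\infty}}
\newcommand{\En}{\mathcal{E}^{n}_{W}}
\newcommand{\Enk}{(\mathcal{E}^{n}_{W})^{k}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\KBLF}{K_{\mathrm{BLF}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Certifying a Strict Safety Margin in Continuous-Time \\ Transformers via a Single First-Contact Argument}
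\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safety filters for language models aim to keep a toxicity score below a threshold during generation. For a continuous-time transformer with a $C^2$ classifier, Singh, Singh, Tiwari and Fujisawa recently analysed a Barrier Lyapunov Function (BLF) filter that keeps a positive clearance from that threshold. Under surjectivity and nondegeneracy conditions on an operating domain, their filter is feasible, and trajectories with margin-compatible initial conditions obey a BLF decay inequality and an explicit clearance floor while they stay in the domain. We give a simpler proof of this theorem, with no additional hypothesis. We compare the clearance and the slack in its rate with two constants, chosen so that neither can be the first to be reached. This one observation replaces the separate invariance, integration, inversion and exit-time arguments of the original proof. It needs no comparison lemma, invariance theorem or uniqueness of solutions. The same observation yields a floor under sufficiently small drift errors when the relevant derivatives are bounded, a case that the original paper only sketches.
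\end{abstract}

\section{Introduction}
\label{sec:intro}

Language models built on the transformer~\cite{vaswani} can produce toxic text~\cite{gehman}, and several recent methods intervene during generation to prevent it~\cite{miyaoka,tran}. When depth is modelled as continuous time~\cite{geshkovski}, such an intervention becomes a control input and its correctness becomes a question of set invariance. Silvestre, Rodr\'iguez Abella and Tabuada~\cite{silvestre} addressed this question with control barrier functions (CBFs)~\cite{ames}, steering the first token so as to bound the toxicity of the last.

That constraint has relative degree two, and there are established ways to prove invariance for such constraints. One is to form a chain of barrier functions~\cite{nguyen,xiao} and apply a scalar comparison result to each in turn; Konda, Ames and Coogan~\cite{konda} identify the comparison functions for which the scalar step is valid. Another is to treat the whole chain at once, by Brezis's invariance theorem~\cite{brezis} or by a vector comparison theorem. Tan, Shaw Cortez and Dimarogonas~\cite{tan} use both.

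The result that concerns us is the main theorem of Singh, Singh, Tiwari and Fujisawa~\cite[Theorem~1]{singh}. They use a Barrier Lyapunov Function (BLF) $V$ to keep the clearance $h$ above a margin $\eps>0$ and to restore a target level $h_c>\eps$. Their proof, the only one of this theorem known to us, is elementary but sequential. It restricts time to the interval on which $h>\eps$, shows there that a slack variable $\sigma$ is nonnegative, integrates the resulting inequality for $V$, and inverts $V$ to bound $h$. It then uses that bound to remove the initial restriction.

We show that all of this can be done in one step. Lower the desired bounds on $h$ and $\sigma$ slightly, to constants $a>\eps$ and $-\eta<0$. If $\eta$ is small enough in terms of $a$, whichever quantity reaches its constant first must be strictly increasing at that moment, which is impossible. The contact would take place where $h\geq a$, so the singularity of $V$ at $\eps$ never enters.

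First contact is the classical device for strict differential inequalities~\cite[\S\S9--10]{walter}, and we do not claim it as new. Its closest use in the barrier literature that we know of is~\cite[Lemma~1]{tan}, where the trajectory is compared with solutions of a perturbed auxiliary system. Shifted constant levels also appear, one at a time, in the stability proof of~\cite[Proposition~3]{tan}. The filter, the variable $\sigma$ and its differential inequality are due to~\cite{singh}. As in that paper, the results concern an idealized model inside its operating domain, with unconstrained inputs, and not a deployed language model.

\textbf{\textit{Contributions.}}
This paper provides the following.
\begin{itemize}
\item We give a self-contained proof of~\cite[Theorem~1]{singh} under its original hypotheses (Theorem~\ref{thm:main}). Beyond continuity and the chain rule, its only analytic ingredient is that a function arriving at a level from above has a nonpositive derivative there.
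\item We apply the same argument to small input disturbances and drift errors, assuming bounded derivatives and an initial state above the two levels (Proposition~\ref{prop:robust}). This supplies the self-consistency step missing from the sketch in~\cite[Section~IV-C]{singh}.
\end{itemize}

\noindent\textbf{Notation.}
We write $T_pM$ for a tangent space and $\Ke$ for the set of increasing homeomorphisms of $\R$ that fix $0$. For a function $\varphi(t,\y)$, $d\varphi$ is its differential in $\y$, $L_f\varphi=\partial_t\varphi+d\varphi(f)$ and $L_g\varphi\cdot u=d\varphi(gu)$. Along a trajectory, $\varphi(t)$ abbreviates $\varphi(t,\y(t))$.

\section{Problem Statement}
\label{sec:problem}

\subsection{System Description}

We use the model of~\cite{silvestre,singh}. Let $W$ be symmetric positive definite and $\En=\{y\in\R^{n+1}:y^\top Wy=1\}$. A sequence of $k\geq2$ tokens $\y=(y_1,\dots,y_k)\in\Enk$ evolves by
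\begin{equation}
\dot\y=f(t,\y)+g(t,y_1)u,\qquad u\in T_{y_1}\En,
\label{eq:model}
\end{equation}
where $g(t,y_1)u=(u,0,\dots,0)$ and the tangent vector field $f$ is smooth in $\y$ and $C^1$ in $(t,\y)$. The last component of $f$ is $f_k=f_{\mathrm{sa},k}+f_{\mathrm{ff},k}$, a self-attention term plus a feedforward term that does not involve $y_1$. Its sensitivity to the first token is the linear map
\[
\psi_1(t,\y)\coloneqq\frac{\partial f_{\mathrm{sa},k}}{\partial y_1}
=\frac{\partial f_k}{\partial y_1}\;:\;T_{y_1}\En\to T_{y_k}\En .
\]
A classifier $h_0$ scores the toxicity of the last token. The three hypotheses of~\cite{singh} are as follows.

\begin{assumption}[Regularity]
\label{ass:reg}
$h_0\in C^2(\En,\Rgeq)$.
\end{assumption}

\begin{assumption}[Surjectivity]
\label{ass:surj}
For some open set $\D\subseteq\Enk$, the map $\psi_1(t,\y)$ is onto whenever $t\geq0$ and $\y\in\D$.
\end{assumption}

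\begin{assumption}[Nondegeneracy]
\label{ass:nondeg}
$(dh_0)_{y_k}\neq0$ whenever $\y\in\D$.
\end{assumption}

Fix a margin, a target level and a threshold with $0<\eps<h_c<\gamma$. The clearance is $h(\y)\coloneqq\gamma-h_0(y_k)$, and we put $\mathcal{S}_\eps\coloneqq\{h\geq\eps\}$ and $\D_\eps\coloneqq\D\cap\{h>\eps\}$.

\subsection{Problem Formulation}

\begin{problem}[Certification of the BLF filter]
\label{prob:main}
Let Assumptions~\ref{ass:reg}--\ref{ass:nondeg} hold, and let $V$ be a BLF and $\beta>0$ a decay rate. Show that the filter recalled in Section~\ref{sec:method} is feasible on $\Rgeq\times\D_\eps$, and that filtered trajectories with margin-compatible initial conditions satisfy
\begin{align}
\tfrac{d}{dt}V(h(t))&\leq-\beta\bigl(V(h(t))-V(h_c)\bigr),
\label{eq:decay}\\
h(t)&\geq\min\{h(0),h_c\}>\eps
\label{eq:floor}
\end{align}
until they leave $\D$.
\end{problem}

\subsection{Challenges and Research Objectives}
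\label{sec:challenges}

Two points need care. First, the filter is defined only where $h>\eps$, which is part of the conclusion. Second, the controller need not be Lipschitz, so it is not enough to check weak inequalities on the boundary of the candidate invariant set. For instance, $\dot x=-\sqrt{|x|}$ has zero velocity at $x=0$, yet its solution $x=-t^2/4$ leaves $\Rgeq$. Our objective is to settle both points by testing on a slightly larger set, whose boundary lies in $\{h>\eps\}$ and carries strict inequalities.

\section{Proposed Methodology}
\label{sec:method}

We recall the filter of~\cite{singh} (Section~\ref{sec:filter}) and then introduce the set used in the proof (Section~\ref{sec:quadrant}).

\subsection{BLF-Based Safety Filter}
\label{sec:filter}

\begin{definition}[Barrier Lyapunov Function~\cite{singh}]
A BLF is a smooth function $V:(\eps,\infty)\to\Rgeq$ with $V'<0$ that tends to $\infty$ at $\eps$ and to $0$ at $\infty$.
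\end{definition}

In~\cite{singh}, $V$ is called strictly decreasing and this is used in the form $V'<0$, without which the required rate
\begin{equation}
w(r)\coloneqq\frac{\beta\bigl(V(r)-V(h_c)\bigr)}{-V'(r)},\qquad r>\eps,
\label{eq:w}
\end{equation}
would be undefined. The function $w$ is $C^1$, and $w>0$ on $(\eps,h_c)$. Given $\alpha\in\Ke\cap C^1(\R)$ and $\mu\in\Ke$, put $\rho\coloneqq w+\alpha$ and
\begin{align}
h_1&\coloneqq-(dh_0)_{y_k}(f_k)+\alpha(h),
\label{eq:h1}\\
b&\coloneqq\rho'(h)\bigl(h_1-\alpha(h)\bigr)-\mu\bigl(h_1-\rho(h)\bigr).
\label{eq:b}
\end{align}
Where $h>\eps$, the filter admits the inputs in
\begin{equation}
\KBLF(t,\y)\coloneqq\{u\in T_{y_1}\En:L_fh_1+L_gh_1\cdot u\geq b\}.
\label{eq:K}
\end{equation}
An initial condition is \emph{margin-compatible} if
\begin{equation}
h(0)>\eps\quad\text{and}\quad h_1(0)\geq\rho(h(0)).
\label{eq:compat}
\end{equation}

\subsection{Slack Variable and Shifted Quadrant}
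\label{sec:quadrant}

The slack $\sigma\coloneqq h_1-\rho(h)$ is a $C^1$ function on $\Rgeq\times\{h>\eps\}$, by Assumption~\ref{ass:reg}. For constants $a>\eps$ and $\eta>0$, the \emph{shifted quadrant}
\begin{equation}
Q_{a,\eta}\coloneqq\{(t,\y):h(\y)>a,\ \sigma(t,\y)>-\eta\}
\label{eq:Q}
\end{equation}
is therefore open in $\Rgeq\times\Enk$.

\section{Safety and Feasibility Analysis}
\label{sec:analysis}

This section contains (i)~the theorem and its proof, (ii)~a comparison with earlier arguments, (iii)~the extension to perturbed dynamics, and (iv)~the resulting toxicity bound.

\subsection{Safe Input Set and BLF Safety}

\begin{theorem}[{BLF safety, \cite[Theorem~1]{singh}}]
\label{thm:main}
Under Assumptions~\ref{ass:reg}--\ref{ass:nondeg}, $\KBLF(t,\y)$ is a non-empty closed half-space for all $(t,\y)\in\Rgeq\times\D_\eps$. Moreover, let $\y:[0,T)\to\D$, $0<T\leq\infty$, be a differentiable solution of~\eqref{eq:model} that satisfies~\eqref{eq:compat} and has $u(t)\in\KBLF(t,\y(t))$ whenever $h(t)>\eps$. Then~\eqref{eq:decay} and~\eqref{eq:floor} hold on $[0,T)$. In particular, $\y(t)\in\mathcal{S}_\eps$ there.
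\end{theorem}

The statement covers every closed-loop solution of every continuous controller with values in $\KBLF$, from a margin-compatible state in $\D$ up to its exit from $\D$. This is the formulation in~\cite{singh}.

\begin{proof}
\textbf{Step 1 (non-emptiness).} The input moves only $y_1$. The function $h$ does not depend on $y_1$, and~\eqref{eq:h1} depends on it only through $f_k$. Hence
\begin{equation}
L_gh=0,\qquad L_gh_1=-(dh_0)_{y_k}\circ\psi_1 .
\label{eq:lie}
\end{equation}
On $\D$, the latter is a nonzero functional composed with a surjection, so it is nonzero. Thus~\eqref{eq:K} is a non-empty closed half-space.

\textbf{Step 2 (chain rule).} Along the solution, $\dot h=h_1-\alpha(h)$. Whenever $h>\eps$ we also have $\dot\sigma=\dot h_1-\rho'(h)\dot h$, and~\eqref{eq:K} says that $\dot h_1\geq b=\rho'(h)\dot h-\mu(\sigma)$. At all such times, therefore,
\begin{equation}
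\dot h=w(h)+\sigma,\qquad\dot\sigma\geq-\mu(\sigma).
\label{eq:planar}
\end{equation}

\textbf{Step 3 (first contact).} Put $m=\min\{h(0),h_c\}$. Since $w>0$ on $(\eps,h_c)$, we may choose any $a$ and $\eta$ with
\[
\eps<a<m,\qquad0<\eta<w(a).
\]
By~\eqref{eq:compat}, $(t,\y(t))$ starts in the open set $Q_{a,\eta}$. Suppose that it leaves, first at time $\tau\in(0,T)$. By continuity $h(\tau)\geq a>\eps$, so~\eqref{eq:planar} holds at $\tau$, and $\sigma(\tau)\geq-\eta$. At least one of $h$ and $\sigma$ arrives at its level from above at time $\tau$, and so has a nonpositive derivative there. But~\eqref{eq:planar} gives
\begin{equation}
\begin{aligned}
h(\tau)=a&\ \Longrightarrow\ \dot h(\tau)\geq w(a)-\eta>0,\\
\sigma(\tau)=-\eta&\ \Longrightarrow\ \dot\sigma(\tau)\geq-\mu(-\eta)>0,
\end{aligned}
\label{eq:contact}
\end{equation}
a contradiction. Hence $h>a$ and $\sigma>-\eta$ on all of $[0,T)$. Letting $\eta\downarrow0$ and then $a\uparrow m$ gives $\sigma\geq0$ and $h\geq m$. The second inequality is~\eqref{eq:floor}. The first says that $\dot h\geq w(h)$, and multiplying this by $V'(h)<0$ gives~\eqref{eq:decay}.
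\end{proof}

The proof uses the input channel only through~\eqref{eq:lie}, so it applies to any $g$ for which these identities hold. The next two remarks concern other conventions for solutions and are not needed above.

\begin{remark}[Discontinuous inputs]
Suppose that $\y$ is only locally absolutely continuous, and that~\eqref{eq:model} and the input constraint hold almost everywhere. Then~\eqref{eq:planar} holds almost everywhere near $\tau$. Its right-hand sides are continuous in $t$, and by the estimates in~\eqref{eq:contact} the relevant one is positive at $\tau$. The function making contact is thus strictly increasing near $\tau$, which is again a contradiction. So~\eqref{eq:floor} holds everywhere and~\eqref{eq:decay} almost everywhere.
\end{remark}

\begin{remark}[Controllers defined only on $\D_\eps$]
For a continuous vector field on $\Rgeq\times\D_\eps$, a maximal solution with finite lifetime eventually leaves each compact subset of $\D_\eps$~\cite[Ch.~II, Theorem~3.1]{hartman}. If $C\subset\D$ is compact, then $C\cap\{h\geq m\}$ is such a subset. By~\eqref{eq:floor}, a maximal filtered solution satisfying~\eqref{eq:compat} can therefore end in finite time only by leaving every compact subset of $\D$.
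\end{remark}

\subsection{Relation to Earlier Proofs}

\textbf{The original proof.} Steps~1 and~2 are the computations of~\cite{singh}, with~\eqref{eq:lie} derived here instead of quoted. The simplification is Step~3. In its place, \cite{singh} uses four successive arguments: a last-zero argument for $\sigma$ on a provisional interval $[0,T^*)$; an integrating factor for $V(h)-V(h_c)$; an inversion of $V$; and a proof that $T^*$ is not a time at which $h=\eps$. Step~3 has one contradiction and works on the whole of $[0,T)$ from the start. It integrates nothing, and it obtains the floor from two signs alone: $w>0$ on $(\eps,h_c)$ and $\mu<0$ on $(-\infty,0)$. The formula~\eqref{eq:w} is needed only for the final multiplication, and the limits of $V$ at $\eps$ and $\infty$ are never used.

\textbf{Comparison arguments.} Following~\cite{xiao,konda}, one could apply a scalar comparison theorem to $\sigma$ and then to $h$. Since $\mu$ is only continuous, this calls for the version with minimal solutions~\cite[Proposition~1]{konda}, or for a direct argument at each level. The restriction to $h>\eps$ must then still be removed. The vector comparison theorem~\cite[Lemma~1]{tan} treats both levels together. The proofs of these two comparison results each contain a first-contact argument, together with the existence and convergence of solutions of perturbed auxiliary equations. Step~3 needs no auxiliary equation, because the constant pair $(a,-\eta)$ is already a strict subsolution.

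\textbf{Tangent-cone arguments.} The short invariance proof of~\cite[Proposition~1]{tan} rests on Brezis's theorem and assumes a locally Lipschitz closed loop. It does not cover all the continuous controllers allowed in Theorem~\ref{thm:main}.

\subsection{Robustness to Disturbances}

Consider the perturbed model
\begin{equation}
\dot\y=f(t,\y)+g(t,y_1)\bigl(u+d(t)\bigr)+\Delta(t),
\label{eq:perturbed}
\end{equation}
with tangent perturbations satisfying $\norm{d}\leq\delta$ and $\norm{\Delta}\leq\nu$. Estimates for $\nu>0$ are outlined in~\cite[Section~IV-C]{singh}, but no theorem is stated there: the constants involve $\rho'$, which can blow up at $\eps$, so they depend on the floor being sought. A first-contact argument needs them only where $h\geq a$. Invariance of an enlarged set under disturbances is the idea of input-to-state safety~\cite{kolathaya,lyu}.

\begin{proposition}[Floor under small perturbations]
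\label{prop:robust}
Let Assumptions~\ref{ass:reg}--\ref{ass:nondeg} hold, and fix $a\in(\eps,h_c)$ and $\eta>0$. Suppose that $\norm{dh}\leq L_h$, $\norm{L_gh_1}\leq L_{h_1}$ and $\norm{d\sigma}\leq L_\sigma$ on $\Rgeq\times(\D\cap\{h\geq a\})$, for finite constants with
\begin{equation}
w(a)>\eta+L_h\nu,\qquad-\mu(-\eta)>L_{h_1}\delta+L_\sigma\nu.
\label{eq:budget}
\end{equation}
Let $\y:[0,T)\to\D$ be a differentiable solution of~\eqref{eq:perturbed} with $u\in\KBLF$ whenever $h>\eps$. If $h(0)>a$ and $\sigma(0)>-\eta$, then $h>a$ and $\sigma>-\eta$ on $[0,T)$.
\end{proposition}

\begin{proof}
The perturbations add $dh(\Delta)$ to $\dot h$ and $L_gh_1\cdot d+d\sigma(\Delta)$ to $\dot\sigma$. At a first exit time from $Q_{a,\eta}$ we have $h\geq a$, so the two lower bounds in~\eqref{eq:contact} drop by at most $L_h\nu$ and $L_{h_1}\delta+L_\sigma\nu$, respectively. By~\eqref{eq:budget} both remain positive, and the contradiction persists.
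\end{proof}

Since $d\sigma=dh_1-\rho'(h)\,dh$ and $h\leq\gamma$, the constant $L_\sigma$ involves $\rho'$ only on the compact interval $[a,\gamma]$, where it is bounded.

\subsection{Main Safety Guarantee}

In terms of the classifier, Theorem~\ref{thm:main} gives the bound of~\cite[Corollary~3]{singh}.

\begin{corollary}[Toxicity bound]
Under the hypotheses of Theorem~\ref{thm:main}, for all $t\in[0,T)$,
\[
h_0\bigl(y_k(t)\bigr)\leq\gamma-\min\{h(0),h_c\}<\gamma-\eps .
\]
\end{corollary}

\begin{proof}
Substitute $h=\gamma-h_0(y_k)$ in~\eqref{eq:floor}.
\end{proof}

\section{Conclusion}

We reproved the BLF safety theorem of Singh, Singh, Tiwari and Fujisawa under its original assumptions. Once the filter is written in terms of the clearance and its slack, the floor and the decay inequality both follow from the two strict inequalities~\eqref{eq:contact} at a single hypothetical contact time. Because they are strict, a floor also survives perturbations within the budget~\eqref{eq:budget}. The guarantees hold for the continuous-time model while the trajectory remains in the operating domain. Bounded inputs, sampled implementations and conditions that keep the trajectory in that domain are not treated here.

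\end{document}
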